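# How Far Do Uniform Weights Protect a Minority Class? Tight Quota Bounds for Optimal Transport Prototypes

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform prototype weights are meant to keep minority classes from being under-represented. Chanda et al. (2026) select $k$ such prototypes by optimal transport, prove a $1-1/e$ guarantee for a greedy algorithm, and observe the benefit to minorities empirically. We determine how far optimality and representation can be improved together. Our main results bound how many prototypes a well-separated class can lose, relative to its proportional quota, in an *optimal* solution. For Euclidean data with doubling constant $\lambda\le k$, the worst-case loss is $\Theta(\lambda\log(2k/\lambda))$. In every other $\ell_p$ norm it is $\Theta(k)$, even for $\lambda=2$. For a class concentrated at a point of $\mathbb R^d$, it equals the kissing number up to a factor $O(d)$. Such a class can receive no prototype at budgets exponential in $d$ if its share of the data is below $1-1/\sqrt2$, and this constant is sharp. The greedy algorithm, in contrast, always gives such a class its quota rounded down. No algorithm with this property has approximation ratio above $3/4$ for general costs, whatever its running time, and $3/4$ is attainable.

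## 1 Introduction

A small set of prototypes is a common way to summarize a dataset. The summary is often judged by the nearest neighbor classifier that it defines. A class that receives no prototype then has zero recall, so the number of prototypes in each class matters as well as the overall fit.

Objectives such as $k$-medoids let prototypes carry unequal mass and need not treat groups proportionally (Chen et al., 2019). Chanda et al. (2026) therefore give all prototypes the same mass and optimize their optimal transport (OT) distance to the target. Their method, UniPROT, runs greedy selection on a submodular partial transport surrogate. With exact marginal gains it has approximation ratio $1-1/e$, and in experiments it improves minority-class accuracy.

One might expect a better optimizer to represent minorities at least as well. The closest known theorem supports this. When the classes are mutually equidistant points and $k$ divides the number of target points, the optimum is the largest remainder apportionment (Brill et al., 2018). Each class then loses less than one prototype.

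In this work, we show that this fails for general geometric data, and we determine by how much. The mechanism is that many majority prototypes each have a little spare mass. Together they can serve a whole minority class, which then needs no prototype of its own. The geometry limits how many prototypes can cooperate in this way.

Our contributions are the following.

- For Euclidean data with doubling constant $\lambda$, we prove that the worst-case shortfall from quota is $\Theta(\lambda\log(2k/\lambda))$, with absolute constants. No other $\ell_p$ norm admits a bound that is sublinear in $k$.
- In $\mathbb R^d$, we characterize the budget that guarantees a class one prototype. Up to a factor $O(d)$, it is the size of an optimal spherical code. It changes from exponential in $d$ to independent of $d$ at class share $1-1/\sqrt2\approx29.3\%$.
- For squared Euclidean cost in the plane, and cosine cost in $\mathbb R^3$, we show that a class of any share below one can be excluded at any budget.
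- We prove a tight representation guarantee for UniPROT itself, and find the best approximation ratios that are compatible with meeting quotas.

## 2 Preliminaries

The source $\mathcal S$ and target $\mathcal T$ are finite multisets of locations, with $|\mathcal T|=n$ and $k\le|\mathcal S|$. The cost $c(x,y)\ge0$ is symmetric and vanishes exactly when the two locations coincide. Each prototype has mass $1$ and each target point has capacity $k/n$.

**Uniform prototype selection.** For $P\subseteq\mathcal S$ with $|P|\le k$, let $W(P)$ be the least cost of shipping all the mass of $P$ to $\mathcal T$ within these capacities. With similarities $\beta-c$, where $\beta>\max c$, the objective of Chanda et al. on $k$-element sets is
$$h(P)=\beta k-W(P).$$
A $k$-element set that maximizes $h$ is *optimal*. We write $\mathrm{OPT}$ and $W^*$ for its values of $h$ and $W$.

**Duality.** For a metric cost, the transport cost between finitely supported measures $\mu,\nu$ of equal mass is the maximum of $\int\phi\,d(\mu-\nu)$ over $1$-Lipschitz functions $\phi$ (Peyré and Cuturi, 2019). In particular, it depends only on $\mu-\nu$ and obeys the triangle inequality.

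**Doubling constant.** A set has doubling constant at most $\lambda$ if each of its closed balls is covered by $\lambda$ of its closed balls of half the radius. The quantity $\log_2\lambda$ is a standard notion of intrinsic dimension.

**Spherical codes.** Let $K_d(t)$ be the largest number of unit vectors in $\mathbb R^d$ with pairwise distances greater than $t$. The *kissing number* $\tau_d$ is the largest number with pairwise distances at least $1$.

## 3 Proposed Analysis

**Problem setup:** A *class* $A$ is a set of data locations. Its *share* is $|\mathcal T\cap A|/n$, its *quota* is $q(A)=k|\mathcal T\cap A|/n$, and its *shortfall* in $P$ is
$$q(A)-|P\cap A|.$$
We assume $|\mathcal S\cap A|\ge q(A)$, so that the source does not force a shortfall. This is automatic when $\mathcal S=\mathcal T$.

Let $D$ be the largest cost within $A$, and let $\Delta$ be the smallest cost between $A$ and a data location outside it. The *spread* of $A$ is $\eta=D/\Delta$. A *point class* consists of one location and has spread $0$. A class is *excluded* if no optimal set contains a point of it.

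Our bounds on the shortfall allow any source and target. All our examples have $\mathcal S=\mathcal T$. Exclusion is defined by finitely many strict inequalities, so it persists when repeated points are slightly perturbed.

### 3.1 Two Conditions for a Shortfall

The first lemma constrains the prototypes that serve a class from outside. The second is a partial converse that certifies global optimality.

**Lemma 1.** *Let $c$ be a metric and let $A$ have positive shortfall in an optimal set $P$. Fix an optimal plan and an unselected source point $o\in A$. Let $x_1,\dots,x_N$ be the prototypes outside $A$ that send positive masses $\epsilon_1,\dots,\epsilon_N\le1$ to $A$, and put $r_j=c(x_j,o)\ge\Delta$. Then the shortfall is at most $\sum_j\epsilon_j$. Moreover, for every $i$ and all weights $0\le w_j\le\epsilon_j$ with sum $1$,*
$$\sum_j w_j\big(c(x_j,x_i)-r_j\big)\ge-2D.\tag{1}$$

**Lemma 2.** *Let $o,x_1,\dots,x_N$ be distinct points of a metric space, with $2\le N\le k$ and $r_i=c(x_i,o)$. Suppose that rationals $\epsilon_i\in(0,1)$ satisfy*
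$$b_i:=\min_{j\ne i}\big(c(x_i,x_j)-r_j\big)>\frac{\epsilon_i}{1-\epsilon_i}\,r_i\qquad\text{for all }i.\tag{2}$$
*Then there is an instance on these locations in which $\{o\}$ has quota $\sum_i\epsilon_i$ and is excluded. In this instance $W^*=\sum_i\epsilon_ir_i$, and every $k$-element set $P$ with $z_o$ prototypes at $o$ satisfies*
$$W(P)\ge W^*+z_o\min_i\big((1-\epsilon_i)b_i-\epsilon_ir_i\big).\tag{3}$$

All proofs are in Appendix B. Lemma 1 uses only that no single swap improves $P$. The upper bounds of this section therefore hold for every local optimum of swap-based search.

### 3.2 Tight Bounds in the Intrinsic Dimension

Learned features often have high ambient dimension and low intrinsic dimension. Our main theorem determines the worst case for such data.

**Theorem 3.** *Let $2\le\lambda\le k$ be integers.*

1. *Let $c$ be Euclidean distance in any dimension, and let $\mathcal S$ have doubling constant at most $\lambda$. In every optimal set, every class of spread at most $1/20$ has shortfall at most $800\,\lambda\log_2(2k/\lambda)$.*
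2. *Some Euclidean instance with doubling constant at most $\lambda$ excludes a point class of quota at least $\frac1{72}\lambda\log_2(2k/\lambda)$.*
3. *For each $p\in[1,\infty]\setminus\{2\}$ there is an $\epsilon_p>0$, independent of $k$, such that some instance in $\ell_p$ with doubling constant $2$ excludes a point class of share $\epsilon_p$. For $p\in\{1,\infty\}$, any rational $\epsilon_p\in(0,1/2)$ works.*

**Remark.** A packing argument allows $O(\lambda)$ units of outside mass at each distance scale, but there may be $k$ scales. Part 3 shows that all of them can contribute. In Euclidean space, (1) forces the directions at different scales to be negatively correlated on average. We use this to build a potential that halves after every $O(\lambda)$ units of mass. The matching example obtains its negative correlations from Hardy's inequality.

### 3.3 Ambient Dimension and Spherical Codes

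**Theorem 4.** *Let $c$ be Euclidean distance in $\mathbb R^d$, with $d\ge2$.*

1. *In every optimal set, and for every $s\in[0,1)$, a class of spread $\eta<1/2$ has shortfall at most*
$$sk+K_d\Big(\frac{1-2\eta}{1-s}\Big).$$
2. *If $\epsilon\in(0,1)$ is rational and $2\le k\le K_d\big(\frac1{1-\epsilon}\big)$, then some instance excludes a point class of share $\epsilon$.*

**Corollary 5.** *For point classes in Euclidean $\mathbb R^d$, with $d\ge2$, the following hold.*

1. *The supremum of the shortfall, over all budgets, instances and optimal sets, lies between $\tau_d/(108d)$ and $\tau_d$.*
2. *Let $\epsilon\in[\frac1{4d+1},\frac12)$ be rational and put $K=K_d\big(\frac1{1-\epsilon}\big)$. The largest budget at which an optimal set can miss a class of share $\epsilon$ lies between $K$ and $192\,dK$.*
3. *Put $\epsilon_*=1-1/\sqrt2$. For rational $\epsilon\in(0,\epsilon_*)$, a class of share $\epsilon$ can be excluded whenever*
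$$2\le k\le\exp\Big(\frac d2\Big(1-\frac1{2(1-\epsilon)^2}\Big)^2\Big).$$
*In every dimension, the shortfall in an optimal set is at most $\epsilon_*k+2\sqrt k$. Hence a class of share $\epsilon>\epsilon_*$ is represented once $k>4/(\epsilon-\epsilon_*)^2$.*

For example, for each $2\le k\le10^{16}$ there is a dataset in $\mathbb R^{512}$ in which one location holds $10\%$ of the points and appears in no optimal set.

### 3.4 Squared and Cosine Costs

The triangle inequality is essential to the upper bounds above. Without it, outliers of total mass less than half a prototype can remove the guarantee entirely.

**Theorem 6.** *Let $p>1$, let $k\ge2$, and let $\epsilon\in(0,1)$ be rational. Some instance in $\mathbb R^2$ with cost $\|x-y\|_2^p$ excludes a point class of share $\epsilon$. The same holds in $\mathbb R^3$ with cost $1-\cos\angle(x,y)$.*

## 4 Algorithmic Consequences

UniPROT adds one prototype at a time. With exact gains, it picks the point $x$ that minimizes the *exact increment* $W(P\cup\{x\})-W(P)$. With approximate gains, it freezes an optimal plan for $P$ and minimizes the cost of shipping the mass of $x$ into the unused capacity. This *frozen increment* is at least the exact one. We consider both variants, with a full scan of the candidates and no entropic regularization.

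**Theorem 7.** *For every cost and both variants, a class of spread $\eta$ has shortfall less than $1+\eta k$. Conversely, let $0<\epsilon<\eta<1$ with $\epsilon$ rational. For every $k$ there is a Euclidean instance in which both variants select nothing from a class of spread $\eta$ and share $\epsilon$.*

Greedy selection thus gives every point class at least $\lfloor q(A)\rfloor$ prototypes, including the classes that the optimum excludes in Section 3. The last theorem shows how far the objective can be improved while keeping this property.

**Theorem 8.** *Let $\mathcal S=\mathcal T$.*

1. *For every cost, some $k$-element set gives each point class at least $\lfloor q(A)\rfloor$ prototypes and has $h(P)\ge\frac34\mathrm{OPT}$. The constant $3/4$ cannot be increased.*
2. *Let $c$ be a metric and $\theta\in[0,1]$. For every partition into classes, some $k$-element set gives each class at least $\lfloor\theta q(A)\rfloor$ prototypes and has $W(P)\le(1+\theta)W^*$. The factor $1+\theta$ is best possible, even for point classes in $\ell_1$. In Euclidean space a factor of at least $1+(\sqrt2-1)\theta$ is necessary.*

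## 5 Conclusion

Uniform weights alone give a minority class a guarantee that depends on the geometry. The guarantee is governed by the kissing number in fixed dimension and by $\lambda\log(2k/\lambda)$ in fixed intrinsic dimension. It disappears for squared and cosine costs. Greedy selection protects tight classes in all of these settings, and an algorithm with ratio above $3/4$ for general costs must give up that protection. These are worst-case statements and do not contradict the experiments of Chanda et al. We leave open whether the factor $O(d)$ in Corollary 5 can be removed.

## References

Aziz, H., Lee, B. E., Morota Chu, S., and Vollen, J. (2023). Proportionally representative clustering. arXiv:2304.13917.

Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*.

Brill, M., Laslier, J.-F., and Skowron, P. (2018). Multiwinner approval rules as apportionment methods. *Journal of Theoretical Politics*, 30.

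Chanda, P., Agrawal, P., Gurumoorthy, K. S., Ramakrishnan, G., Mishra, B., and Jawanpuria, P. (2026). UniPROT: Uniform prototype selection via partial optimal transport with submodular guarantees. arXiv:2604.10952.

Chen, X., Fain, B., Lyu, L., and Munagala, K. (2019). Proportionally fair clustering. *ICML*.

Cohn, H. and Zhao, Y. (2014). Sphere packing bounds via spherical codes. *Duke Mathematical Journal*, 163.

Cookson, B., Shah, N., and Yu, Z. (2026). Unifying proportional fairness in centroid and non-centroid clustering. arXiv:2601.00447.

Elkind, E., Faliszewski, P., Igarashi, A., Manurangsi, P., Schmidt-Kraepelin, U., and Suksompong, W. (2022). The price of justified representation. *AAAI*. arXiv:2112.05994.

Hardy, G. H., Littlewood, J. E., and Pólya, G. (1952). *Inequalities*. Second edition.

Kellerhals, L. and Peters, J. (2024). Proportional fairness in clustering: A social choice perspective. arXiv:2310.18162.

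Monroe, B. L. (1995). Fully proportional representation. *American Political Science Review*, 89.

Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. (1978). An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14.

Opial, Z. (1967). Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bulletin of the AMS*, 73.

Peyré, G. and Cuturi, M. (2019). Computational optimal transport. *Foundations and Trends in Machine Learning*, 11.

Quattrocchi, F. (2024). Asymptotics for optimal empirical quantization of measures. arXiv:2408.12924.

Rankin, R. A. (1955). The closest packing of spherical caps in $n$ dimensions. *Proceedings of the Glasgow Mathematical Association*, 2.

Robins, G. and Salowe, J. S. (1995). Low-degree minimum spanning trees. *Discrete & Computational Geometry*, 14.

Skowron, P., Faliszewski, P., and Slinko, A. (2015). Achieving fully proportional representation: Approximability results. *Artificial Intelligence*, 222.

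Stone, C. J. (1977). Consistent nonparametric regression. *Annals of Statistics*, 5.

---

# Supplementary Material

## A Organization of Appendix

Appendix B proves the results in the order stated. Appendix C compares them with earlier work and credits the borrowed techniques.

## B Theoretical Results

We describe most examples by rational target masses that sum to $k$. A location of mass $a$ is realized by $an/k$ copies, where $n/k\ge2$ is an integer that clears all denominators.

### B.1 Proof of Lemma 1

The point $o$ exists because $|P\cap A|<q(A)\le|\mathcal S\cap A|$. The class receives mass $q(A)$, of which at most $|P\cap A|$ comes from inside. This bounds the shortfall.

Modify the plan as follows. For each $j$, cancel $w_j$ units of the shipment from $x_j$ to $A$, which saves at least $w_j(r_j-D)$. Serve this demand from $o$, at cost at most $w_jD$. Send the freed mass of $x_j$ to the location $x_i$, at cost $w_jc(x_j,x_i)$.

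The new plan has one extra unit of supply at $o$ and one extra unit of demand at $x_i$. Its marginals have the same difference as those of a plan for $P'=(P\setminus\{x_i\})\cup\{o\}$. By duality and the optimality of $P$,
$$0\le W(P')-W(P)\le\sum_jw_j\big(c(x_j,x_i)-r_j\big)+2D.\qquad\square$$

### B.2 Proof of Lemma 2

The triangle inequality gives $b_i\le r_i$, so (2) implies $\epsilon_i<1/2$. Choose integers $L_i\ge1$ with sum $k$. Place mass $L_i-\epsilon_i$ at $x_i$ and mass $\sum_i\epsilon_i$ at $o$. There are at least $2(L_i-\frac12)\ge L_i$ copies of $x_i$. Selecting $L_i$ of them for each $i$ costs at most $\sum_i\epsilon_ir_i$.

Now let a $k$-element set $P$ have $z_i$ prototypes at $x_i$ and $z_o$ at $o$. Put $J=\{i:z_i<L_i\}$ and define
$$\phi(o)=0,\qquad\phi(x_i)=r_i\ \ (i\notin J),\qquad\phi(x_i)=-b_i\ \ (i\in J).$$
This function is $1$-Lipschitz. Indeed, $|\phi(x_i)|\le r_i$. For $i\ne j$, each of $|r_i-r_j|$, $r_j+b_i$ and $|b_i-b_j|\le\max(b_i,b_j)$ is at most $c(x_i,x_j)$. Hence
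$$W(P)\ge\sum_i(z_i-L_i+\epsilon_i)\,\phi(x_i).$$

Put $g_i=(1-\epsilon_i)b_i-\epsilon_ir_i$, so that $0<g_i\le b_i$. A term with $i\notin J$ is at least $\epsilon_ir_i$. A term with $i\in J$ equals
$$\epsilon_ir_i+g_i+(L_i-z_i-1)b_i\ \ge\ \epsilon_ir_i+(L_i-z_i)g_i.$$
Since $\sum_{i\in J}(L_i-z_i)\ge z_o$, we obtain $W^*=\sum_i\epsilon_ir_i$ and (3). In particular, $z_o=0$ in every optimal set. $\square$

### B.3 Proof of Theorem 3

*1. Upper bound.* Assume that the shortfall is positive and use the notation of Lemma 1. Translate so that $o=0$, and put $u_j=x_j/r_j$. We bound $\sum_j\epsilon_j$.

**Step 1: clusters.** For each integer power $\rho$ of $5/4$, consider the *shell* $\{j:4\rho/5<r_j\le\rho\}$. By the doubling property, it splits into at most $\lambda$ nonempty *clusters*, each inside a ball of radius $\rho/2$. There are at most $k$ clusters in total.

For a cluster $C$, let $\rho_C$ be the radius of its shell and let $m_C=\sum_{j\in C}\epsilon_j$ be its mass. Draw $i\in C$ and $j\in C'$ independently, with probabilities proportional to $\epsilon_i$ and $\epsilon_j$. Define
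$$v_C=\mathbb E\,u_i,\qquad g(C,C')=\mathbb E\,\frac{\|x_j-x_i\|-r_j}{r_i}.$$
Note that $\|v_C\|\le1$.

Two independent, identically distributed points in a ball of radius $\rho/2$ have mean squared distance at most $\rho^2/2$. Also, $\mathbb E[r_j]\,\mathbb E[1/r_i]\ge1$ when $C'=C$. Therefore
$$g(C,C)\le\frac5{4\sqrt2}-1<-\frac19.\tag{4}$$
For all $i,j$ we have
$$\|x_j-x_i\|\le\frac{\|x_j-x_i\|^2+r_j^2}{2r_j}=r_j-r_i\langle u_i,u_j\rangle+\frac{r_i^2}{2r_j},$$
and hence
$$g(C,C')\le-\langle v_C,v_{C'}\rangle+\rho_C/\rho_{C'}.\tag{5}$$

Let $0\le w_{C'}\le m_{C'}$ be weights with sum $1$. Apply (1) with $w_j=w_{C'}\epsilon_j/m_{C'}$ for $j\in C'$, divide by $r_i$, and average over $i\in C$. Since $r_i\ge\Delta\ge20D$ and $r_i>4\rho_C/5$, this gives
$$\sum_{C'}w_{C'}\,g(C,C')\ge-\min\Big\{\frac1{10},\frac{5D}{2\rho_C}\Big\}.\tag{6}$$
It follows that $m_C<1$ for every $C$. Otherwise we could put all the weight on $C$, contradicting (4).

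**Step 2: negative correlation.** Call $C$ *light* if $m_C<45D/\rho_C$, and *heavy* otherwise. Nonempty shells have radius at least $\Delta$, so the reciprocals of their radii sum to at most $5/\Delta$. The light clusters therefore have total mass at most $225\eta\lambda\le12\lambda$.

Let $C$ be heavy. Take weights $0\le w_{C'}\le m_{C'}$ with $w_C=0$ and total $|w|\ge1$. Apply (6) with weight $m_C$ on $C$ and weight $(1-m_C)w_{C'}/|w|$ on each other cluster. Its right side is at least $-m_C/18$, so (4) gives
$$\frac{1-m_C}{|w|}\sum_{C'}w_{C'}\,g(C,C')\ge\frac{m_C}{18}.$$
Together with (5), this yields
$$\Big\langle v_C,\sum_{C'}w_{C'}v_{C'}\Big\rangle\le\sum_{C'}w_{C'}\frac{\rho_C}{\rho_{C'}}-\frac{|w|\,m_C}{18}.\tag{7}$$

**Step 3: a potential that halves.** Order the heavy clusters by nonincreasing $\rho_C$, and write $\prec$ for this order. Put $B=756\lambda$. Cut the sequence into $T\ge0$ consecutive *blocks*, each of mass in $[B,B+1)$, followed by a remainder of mass less than $B$. For a block $I$, define
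$$V_I=\sum_{C\in I}m_Cv_C,\qquad G_I=\sum_{C\in I}m_C^2,\qquad\Phi_I=\|V_I\|^2+27\lambda G_I.$$

We claim that $\Phi_J\le\Phi_I/2$ when block $J$ directly follows block $I$. For each $C\in J$, apply (7) with
$$w_{C'}=\begin{cases}m_{C'}/3&\text{if }C'\in I,\\ m_{C'}&\text{if }C'\in J\text{ and }C'\prec C,\\ 0&\text{otherwise.}\end{cases}$$
Here $|w|\ge B/3$. Multiply by $2m_C$ and sum over $C\in J$. The left side becomes
$$\tfrac23\langle V_I,V_J\rangle+\|V_J\|^2-\sum_{C\in J}m_C^2\|v_C\|^2\ \ge\ \tfrac23\|V_J\|^2-\tfrac13\|V_I\|^2-G_J.$$
The right side is at most
$$\sum_{\substack{C,C'\in I\cup J\\ C'\prec C}}\big(m_C^2+m_{C'}^2\big)\frac{\rho_C}{\rho_{C'}}-\frac B{27}G_J\ \le\ 9\lambda(G_I+G_J)-28\lambda G_J.$$
The last step holds because each shell has at most $\lambda$ clusters and $\sum_{a\in\mathbb Z}(4/5)^{|a|}=9$. Comparing the two sides and using $G_J\le\lambda G_J$, we get
$$\tfrac23\|V_J\|^2+18\lambda G_J\le\tfrac13\|V_I\|^2+9\lambda G_I.$$
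This is the claim.

**Step 4: counting blocks.** Since all $m_C<1$, every block has
$$\Phi\le(B+1)^2+27\lambda(B+1)\le2B^2.$$
A block has at most $k$ clusters, so Cauchy–Schwarz gives $\Phi\ge27\lambda B^2/k$. If $T\ge1$, Step 3 now gives $2^{T-1}\le2k/(27\lambda)$. In all cases, $T\le\log_2(k/\lambda)$. Therefore
$$\sum_j\epsilon_j\le12\lambda+(T+1)(B+1)\le800\,\lambda\log_2(2k/\lambda).$$

*2. Euclidean example.* Put $N_0=\lambda-1$ and $M=\lfloor k/N_0\rfloor$. Then $2\le N_0M\le k$. Let $Q$ be the $M\times M$ matrix with
$$Q_{aa}=1,\qquad Q_{ab}=-\frac1{4\max(a,b)}\quad(a\ne b).$$
With $y_a=a^{-1/2}$, we have
$$\sum_b\frac{y_b}{\max(a,b)}\le\frac1a\sum_{b\le a}b^{-1/2}+\sum_{b>a}b^{-3/2}\le4y_a.$$
So the matrix $(y_aQ_{ab}y_b)$ is diagonally dominant, and $Q$ is positive semidefinite.

Let $U_1,\dots,U_M$ be unit vectors with Gram matrix $Q$. Take orthonormal vectors $e_{a,l}$, for $1\le a\le M$ and $1\le l\le N_0$, that are orthogonal to every $U_b$. Set $o=0$ and
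$$u_{a,l}=\tfrac12U_a+\tfrac{\sqrt3}2e_{a,l},\qquad x_{a,l}=2^{-a}u_{a,l},\qquad\epsilon_{a,l}=\frac1{18a}.$$

Let $x_i$ have level $a$, and let $x_j\ne x_i$ have level $b$. Since $\epsilon_i/(1-\epsilon_i)<1/(16a)$, condition (2) follows once we show $\|x_i-x_j\|\ge r_j+r_i/(16a)$. There are three cases.

- If $b=a$, the distance is $\sqrt{3/2}\,r_i>\frac{17}{16}r_i$.
- If $b<a$, it is at least $\langle x_j-x_i,u_j\rangle=r_j+r_i/(16a)$.
- If $b>a$, then $\langle x_i,x_j\rangle<0$, so it is at least $r_i\ge r_j+r_i/2$.

Lemma 2 gives an excluded class of quota
$$\frac{N_0}{18}\sum_{a=1}^M\frac1a\ \ge\ \frac{N_0}{36}\log_2(2M+2)\ \ge\ \frac\lambda{72}\log_2\frac{2k}\lambda.$$
The first inequality follows by induction on $M$. The second uses $N_0\ge\lambda/2$ and $M+1>k/\lambda$.

It remains to bound the doubling constant. By (2), distinct locations satisfy $\|x-x'\|\ge\max(\|x\|,\|x'\|)$. So a ball of radius $\rho$ in the dataset is either a single location or a subset of the ball of radius $\rho$ about $o$. The latter is covered by the ball of radius $\rho/2$ about $o$, together with the locations whose norm lies in $(\rho/2,\rho]$. This interval contains exactly one power of $2$, so there are at most $\lambda-1$ such locations.

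*3. Other norms.* We find unit vectors $u_1,\dots,u_k$ and a constant $\kappa>0$, depending only on $p$, such that
$$\|r'u_j-ru_i\|_p\ge r'+\kappa r\qquad\text{for all }i\ne j\text{ and }r,r'>0.$$
The points $o=0$ and $x_i=2^{-i}u_i$ then satisfy (2) whenever $\epsilon_p/(1-\epsilon_p)<\kappa$. They have doubling constant $2$ by the argument just given.

For $p=1$, the standard basis works with $\kappa=1$. Every finite-dimensional $\ell_1$ space embeds linearly and isometrically in $\ell_\infty$, which settles $p=\infty$.

For the remaining $p$, choose $z$ strictly between $2$ and $2^{p-1}$. Let $\xi$ take the values $2$ and $-1$ with odds $1:z$, rescaled so that $\mathbb E|\xi|^p=1$. Put $\xi^*=\operatorname{sgn}(\xi)|\xi|^{p-1}$, which has dual norm $1$. The means of $\xi$ and $\xi^*$ have the signs of $2-z$ and $2^{p-1}-z$. Hence $\kappa=-\mathbb E\xi\cdot\mathbb E\xi^*$ is positive. For independent copies $\xi_1,\dots,\xi_k$, Hölder's inequality gives
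$$\|r'\xi_j-r\xi_i\|_p\ge\mathbb E\big[\xi_j^*(r'\xi_j-r\xi_i)\big]=r'+\kappa r.$$
These variables live on a finite probability space, whose $L_p$ space is isometric to a finite-dimensional $\ell_p$. $\square$

### B.4 Proofs of Theorem 4 and Corollary 5

Let $0<\|y\|\le\|y'\|$, and let $u,u'$ be the directions of $y,y'$. The triangle inequality through the point $\|y\|u'$ gives
$$\|y'-y\|\le\|y'\|+\|y\|\big(\|u'-u\|-1\big).\tag{8}$$

*Theorem 4, part 1.* Assume that the shortfall is positive. Use Lemma 1 with $o=0$ and $u_j=x_j/r_j$, and put $t=(1-2\eta)/(1-s)$. The indices with $\epsilon_j\le s$ carry mass at most $sk$.

Partition the other indices as follows. Pick a remaining index $i$ with least $r_i$, remove the group of all remaining $j$ with $\|u_j-u_i\|\le t$, and repeat. The picked directions are more than $t$ apart, so there are at most $K_d(t)$ groups.

Suppose that the group of $i$ has mass at least $1$. Choose weights $0\le w_j\le\epsilon_j$ on this group, with sum $1$ and $w_i=\epsilon_i$. By (8),
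$$\sum_jw_j\big(\|x_j-x_i\|-r_j\big)\le r_i\big((1-\epsilon_i)t-1\big)<-2\eta r_i\le-2D.$$
This contradicts (1). So each group has mass less than $1$, which proves the bound.

*Theorem 4, part 2.* Apply Lemma 2 to the origin and $k$ unit vectors with pairwise distances greater than $1/(1-\epsilon)$, taking all $\epsilon_i=\epsilon$. $\square$

For the corollary we need to compare codes of nearby distances.

**Claim.** *If $N$ unit vectors in $\mathbb R^d$ have pairwise distances at least $t\ge1$, then $N\le24\,K_d\big(t(1+\frac1{4d})\big)$.*

*Proof.* Let $z$ be a uniformly random unit vector, and put $Z=\langle z,u\rangle$ for a fixed unit vector $u$. Then $\mathbb EZ^2=1/d$ and $\mathbb EZ^4\le3/d^2$. With $a=(2d)^{-1/2}$, the Paley–Zygmund inequality and symmetry give $\Pr[Z\ge a]\ge1/24$. So for some $z$, at least $N/24$ of the vectors satisfy $\|u-az\|^2\le1-a^2$.

Translate these vectors by $-az$ and scale them by $(1-a^2)^{-1/2}>1+\frac1{4d}$. They now lie in the unit ball, with pairwise distances greater than $t(1+\frac1{4d})>1$. If there is only one, the claim is immediate. Otherwise none of them is zero, and we project them radially to the sphere. For each pair, (8) first gives $\|u'-u\|>1$ and then $\|u'-u\|\ge\|y'-y\|$. So the projection does not decrease distances. $\square$

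*Corollary 5, part 1.* Theorem 4 with $s=\eta=0$ gives the upper bound $K_d(1)\le\tau_d$. For the lower bound, take $\epsilon=1/(4d+1)$ and $k=K_d(1+\frac1{4d})\ge2$. By the Claim, the excluded class has quota
$$\epsilon k\ge\frac{\tau_d}{24(4d+1)}\ge\frac{\tau_d}{108d}.$$

*Corollary 5, part 2.* Theorem 4 gives the lower bound. For the upper bound, define $s\ge0$ by $1-s=(1-\epsilon)(1+\frac1{4d})$. If an optimal set misses the class, then Theorem 4 and the Claim give
$$\epsilon k\le sk+K_d\Big(\frac1{1-s}\Big)\le sk+24K.$$
Since $\epsilon-s=(1-\epsilon)/(4d)\ge1/(8d)$, we obtain $k\le192\,dK$.

*Corollary 5, part 3.* For $0\le a<1$, the cap $\{z:\langle z,u\rangle\ge a\}$ has normalized measure at most $e^{-da^2/2}$ (Ball, 1997, Lemma 2.2). Let $t=1/(1-\epsilon)<\sqrt2$ and $a=1-t^2/2$. The caps around a maximal code cover the sphere, so $K_d(t)\ge e^{da^2/2}$. Theorem 4 gives the first statement.

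For $t>\sqrt2$, expanding $\|\sum_iu_i\|^2\ge0$ over a code gives $K_d(t)\le t^2/(t^2-2)$ (Rankin, 1955). For $k\ge3$, take $s=\epsilon_*+k^{-1/2}$. Then
$$K_d\Big(\frac1{1-s}\Big)\le\frac1{1-\big(1-\sqrt{2/k}\,\big)^2}\le\sqrt k,$$
so the shortfall is at most $\epsilon_*k+2\sqrt k$. For $k\le2$ this bound is trivial. $\square$

### B.5 Proof of Theorem 6

Let $v_1,\dots,v_k$ be equally spaced on the unit circle, and put $\kappa=\max\{0,\cos(2\pi/k)\}<1$. Fix a rational $0<\theta<\min\{1-\epsilon,\frac1{2k}\}$, and let $R>1$. Place mass $\epsilon k$ at the origin, mass $1-\epsilon-\theta$ at each $v_i$, and mass $\theta$ at each outlier $Rv_i$. The set $P_0=\{v_1,\dots,v_k\}$ has
$$W(P_0)\le k\theta(R-1)^p+\epsilon k.$$

Let $P$ be a $k$-element set that contains the origin. If $P$ contains an outlier, that prototype sends mass at least $1-k\theta$ into the unit disk. Then
$$W(P)\ge(1-k\theta)(R-1)^p.$$
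Otherwise $P$ lies in the unit disk and misses some $v_i$. Every $x\in P$ then satisfies $\|Rv_i-x\|\ge R-\langle v_i,x\rangle\ge R-\kappa$, so
$$W(P)\ge(k-1)\theta(R-1)^p+\theta(R-\kappa)^p.$$
We have $k\theta<1/2$, and $(R-\kappa)^p-(R-1)^p\to\infty$ as $R\to\infty$ because $p>1$. For large $R$, both lower bounds therefore exceed $W(P_0)$, and the origin is excluded.

For cosine cost, take the instance with $p=2$ and map $x$ to $(\delta x,1)\in\mathbb R^3$. As $\delta\to0$, the cosine costs multiplied by $2/\delta^2$ converge to the squared distances. The finitely many strict inequalities persist for small $\delta$. $\square$

### B.6 Proof of Theorem 7

*1. Guarantee.* We may assume that the output contains fewer than $q(A)$ points of $A$. An unselected source point of $A$ is then available at every step.

Let $P_t$ be the set after $t$ steps and let $\gamma_t$ be an optimal plan for it. In the approximate variant, $\gamma_t$ is the plan that the algorithm freezes. Let $t\le k$ be the first index at which $\gamma_t$ leaves less than one unit of capacity in $A$.

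At every earlier index, some candidate has frozen increment at most $D$. Under either rule, the chosen point therefore has exact increment at most $D$. So $W(P_t)\le kD$, and $\gamma_t$ sends mass at most $kD/\Delta$ into $A$ from outside. It sends more than $q(A)-1$ into $A$ in total. Hence $|P_t\cap A|>q(A)-1-\eta k$.

*2. Example.* Let all the vectors $e_i,f_j$ be orthonormal. The class $A$ consists of $\epsilon n\ge2$ distinct points $\frac\eta{\sqrt2}f_j$. For $1\le i\le k$, place mass $1-\epsilon$ at $x_i=\sqrt{1-\eta^2/2}\;e_i$. Distances are $\eta$ within $A$, $1$ between $A$ and each $x_i$, and greater than $1$ between distinct $x_i$. Take $n$ large enough that $\eta(1-k/n)>\epsilon$.

A prototype at $x_i$ pays at least $\epsilon$. Equality holds only if it fills its own location and sends the rest to $A$. Suppose that $P_t$ consists of $t<k$ distinct locations $x_i$. Then every optimal plan has this form, and $W(P_t)=t\epsilon$. There are three kinds of candidate.

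- A new location $x_i$ has exact and frozen increment $\epsilon$.
- A point of $A$ has both increments at least $\eta(1-k/n)>\epsilon$.
- A second copy of a used location has both increments at least $1$, since the two copies together pay at least $1+\epsilon$.

By induction, both variants select $x_1,\dots,x_k$. $\square$

### B.7 Proof of Theorem 8

*1. The ratio $3/4$.* For any $Q\subseteq\mathcal S$, let $f(Q)$ be the largest total similarity of a plan that ships at most one unit from each point of $Q$, within the target capacities. The value of such a transportation problem is a nondecreasing submodular function of its set of sources (Nemhauser et al., 1978, Section 3). Similarities are positive, so $f=h$ on $k$-element sets.

Let $F$ contain $\lfloor q(A)\rfloor$ copies of each point class $A$, and write $|F|=ak$. Then $f(F)=\beta ak\ge a\,\mathrm{OPT}$. Let $P^*$ be optimal. Add the points of $P^*\setminus F$ to $F$ one at a time, and let $Q$ consist of the $k-|F|$ points with the largest gains. Since $k-|F|\le|P^*\setminus F|\le k$, submodularity gives
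$$\begin{aligned}f(F\cup Q)&\ge f(F)+(1-a)\big(f(F\cup P^*)-f(F)\big)\\&\ge(a^2+1-a)\,\mathrm{OPT}\ \ge\ \tfrac34\,\mathrm{OPT}.\end{aligned}$$

For tightness, let $k$ be even, $L\ge2$, $n=2kL$ and $0<\delta<1$. Take $kL$ copies of a location $o$. For $1\le i\le k$, take one copy of $x_i$ and $L-1$ copies of $y_i$. Set $c(x_i,o)=c(x_i,y_i)=\delta$, set all other costs between distinct locations to $1$, and let $\beta=1+\delta$.

Selecting all the $x_i$ costs at most $\delta k$, so $\mathrm{OPT}\ge k$. A set that meets the quota of $o$ has at most $k/2$ other prototypes. At least $k/2$ of the locations $y_i$ are then served entirely at unit cost, and each has mass $\frac12-\frac1{2L}$. Thus
$$h(P)\le k\Big(\frac34+\delta+\frac1{4L}\Big).$$
Now let $\delta\to0$ and $L\to\infty$.

*2. The factor $1+\theta$.* Let $P^*$ be optimal, with optimal plan $\gamma^*$. Consider the following minimum-cost flow problem. Each point of $P^*$ sends one unit to the data points, at cost $c$. Each data point receives at most one unit, and each class $A$ receives at least $\lfloor\theta q(A)\rfloor$.

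Leave a fraction $1-\theta$ of each unit in place, and send the rest along $\theta\gamma^*$. This flow is feasible because $k\le n$, and it costs $\theta W^*$. All bounds are integers, so some integral flow costs no more. Its endpoints form a $k$-element set $P$ with the required counts. The triangle inequality gives $W(P)\le\theta W^*+W^*$.

For tightness, apply Lemma 2 to $o=0$ and the standard basis vectors $e_1,\dots,e_k$, with all $\epsilon_i$ equal to a small rational $\epsilon$. Here $b_i=b$, where $b=1$ in $\ell_1$ and $b=\sqrt2-1$ in $\ell_2$. Both $W^*$ and the quota of $o$ equal $\epsilon k$. By (3), a set with at least $\lfloor\theta\epsilon k\rfloor$ prototypes at $o$ satisfies
$$\frac{W(P)}{W^*}\ge1+\frac{\lfloor\theta\epsilon k\rfloor}{\epsilon k}\big((1-\epsilon)b-\epsilon\big).$$
The right side tends to $1+\theta b$ as $k\to\infty$ and then $\epsilon\to0$. $\square$

## C Additional Related Works

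**Monroe's rule and apportionment.** When $k$ divides $n$, uniform prototype selection is the rule of Monroe (1995) with general utilities. Skowron et al. (2015) proved a greedy $1-1/e$ guarantee for this rule under positional scores. The quota theorem of Brill et al. (2018) concerns party-list elections, in which every cost between different classes is the same. We know of no earlier bounds on the shortfall of the optimum in terms of the geometry of the data.

**Proportional clustering and quantization.** Chen et al. (2019), Aziz et al. (2023), and Kellerhals and Peters (2024) study proportionality axioms in metric spaces, and algorithms designed to satisfy them. Cookson et al. (2026) prove impossibility results for the core of balanced clusterings. Quattrocchi (2024) studies the asymptotic error of optimal uniform quantizers of a fixed measure. Our bounds concern the class counts of the transport optimum at a finite budget, over all datasets.

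**Distinction to Elkind et al. (2022).** They prove that the coverage price of extended justified representation is $4/3$, using an example of Lackner and Skowron for the lower bound. The existence half of Theorem 8(1) adapts their argument to the transport objective. Our matching example uses only the quota of one group of identical points.

**Borrowed techniques.** The grouping by directions in Theorem 4 follows the cone arguments used for nearest neighbors (Stone, 1977) and for degrees in minimum spanning trees (Robins and Salowe, 1995). The Claim in Appendix B.4 is a form of the cap-averaging argument associated with Sidelnikov; see Cohn and Zhao (2014). The bound on the kernel $1/\max(a,b)$ is a classical relative of Hardy's inequality (Hardy et al., 1952). The skewed two-valued variables in Theorem 3(3) follow the example of Opial (1967) that distinguishes $L_p$ from Hilbert space.
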